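# A Short Proof of the Approximation Ratios for Minimum Cost Integral Network Coding

Claude

*Autonomous unpublished manuscript*

***Abstract*— In this paper, we revisit the greedy and LP rounding algorithms of Cui and Ho for finding a cheap integral multicast subgraph with k terminals. Their approximation ratios, k and 2k, were obtained by separate arguments. We derive both from one short argument, which follows a single number: the total amount by which the arc costs have been reduced. For every feasible directed instance with an integer rate, integer capacities and nonnegative linear costs, it gives the factors k and k+1, measured against the LP relaxation. The only outside result used is the integrality of minimum cost flows.**

## I. Introduction

With network coding, the terminals of a multicast do not compete for capacity. A subgraph supports a given rate as soon as it supports a flow of that rate to each terminal separately [1]. Lun *et al.* [2] used this fact to find a minimum cost subgraph by linear programming (LP). The resulting link rates may be fractional, and requiring them to be integers makes the problem NP-hard.

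Cui and Ho [3] proposed two algorithms for the integral problem. Their main theorem [3, Theorem 2] says that a greedy algorithm has approximation ratio k, where k is the number of terminals. Its companion [3, Theorem 3] says that LP rounding, completed by a ρ-approximation algorithm, has ratio O(ρ). With greedy completion the stated ratio is 2k.

The first of their proofs compares three flow costs per step, in the original graph and in an auxiliary graph. It also needs an identity, left to the reader, that expresses the cost of the output as a sum over the steps. The second proof introduces another integer program and compares its optimum with those of the original program and its relaxation.

Bounds of order k are familiar in network design. Westbrook and Yan [4] showed that the greedy algorithm for the online directed Steiner tree problem, which is the case of rate one, is k-competitive. For general rates it is folklore that a different algorithm, the union of k independently computed minimum cost flows, has ratio k. Liao *et al.* [5] proved hardness of approximation within Ω(k/log k) for large rates, assuming NP≠ZPP.

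In this paper, we treat both algorithms of [3] as one process that lowers prices. The proof then reads as follows. *Each terminal lowers the total price of the network by at most the LP optimum. The output ends up free, so its cost is at most the total reduction.* LP rounding adds one reduction at the start, equal to the LP optimum. The identity for the output cost is no longer needed, and the bound for LP rounding with greedy completion is a substitution into the greedy bound.

The ingredients are not new. Charging a solution of zero residual weight to the total weight reduction is the accounting of the local ratio method; see Bar-Yehuda [6], and Koufogiannakis and Young [7] for residual costs of general variables. The observation that one terminal costs no more than the whole optimum is shared with [3] and with the folklore argument. For the greedy bound alone, our simplification is therefore in the accounting and not in the underlying comparison. The larger gain is that the same few lines prove both ratios.

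## II. Model and Background

### A. Network Coding

Let $\mathcal G=(\mathcal N,\mathcal A)$ be a directed graph, possibly with parallel arcs. Arc $e$ has an integer capacity $c_e\ge0$ and a cost $a_e\ge0$ per unit rate. We are given a source $s$, a set $\mathcal T\subseteq\mathcal N\setminus\{s\}$ of $k\ge1$ terminals, and an integer rate $h\ge1$.

A *$t$-flow* is a nonnegative flow of value $h$ from $s$ to $t$ that respects the capacities. A subgraph is a vector $\mathbf z$ with $0\le\mathbf z\le\mathbf c$. It is *feasible* if it contains a $t$-flow for every terminal $t$.

### B. Integer Programming Formulation

The problem studied in [3] is

$$
\begin{aligned}
\text{minimize}\quad&\sum_{e\in\mathcal A}a_ez_e\\
\text{subject to}\quad&\mathbf x^{(t)}\text{ is a }t\text{-flow and }\mathbf x^{(t)}\le\mathbf z\le\mathbf c,\quad\forall t\in\mathcal T,\\
&\mathbf z\in\mathbb Z^{\mathcal A}.
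\end{aligned}\tag{1}
$$

We assume throughout that (1) is feasible, and write $C_{opt}$ for its value. Dropping the last constraint gives the LP relaxation. Let $\mathbf z^{\rm LP}$ be any optimal solution of the relaxation, and let $C_{\rm LP}\le C_{opt}$ be its cost.

Like the algorithms themselves, we rely on the integrality theorem for flows [8]: *a feasible minimum cost flow problem with finite integer capacities and an integer flow value has an integral optimal solution.*

### C. Units and Prices

Regard arc $e$ as $c_e$ numbered parallel arcs of capacity one, called *units*. Each unit $u$ of $e$ has cost $a_u=a_e$. A flow on $\mathcal G$ becomes a flow on the units, of the same cost, by filling the units of each arc in order. Integral flows and integral subgraphs can then be written as sets of units.

The algorithms give each unit a *price* $p_u$ with $0\le p_u\le a_u$. For a set $Z$ of units, let $a(Z)$ and $p(Z)$ be its total cost and total price. Define the *discount*

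$$D=\sum_u(a_u-p_u),$$

where the sum is over all units of the network. Its terms are nonnegative, so every set $Z$ satisfies

$$a(Z)\le D+p(Z).\tag{2}$$

## III. Approximation Algorithms

### A. Greedy Algorithm

Start with $Z=\emptyset$ and $p=a$. For each terminal $t$ in turn:

- find a $t$-flow $X$ of minimum price, chosen integral by the integrality theorem;
- add the units of $X$ to $Z$ and set their prices to zero.

The output is $Z$. Terminals may be taken in any order, even an adaptive one, and ties may be broken arbitrarily.

This includes the algorithm of [3]. Indeed, suppose that each flow uses the lowest-numbered units of every arc, which are always among its cheapest. Then $Z$ consists of the first $z_e$ units of each arc $e$, where $\mathbf z$ is the componentwise maximum of the flows found so far. The arc offers $z_e$ units for free and $c_e-z_e$ units at price $a_e$, exactly as in the auxiliary graph of [3]. Units of equal price can be stored together, so the running time is unchanged.

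We state the guarantee for arbitrary starting prices, since the proof is the same.

**Theorem 1:** Run the greedy algorithm on a feasible instance of (1), starting from any prices $0\le p\le a$ with discount $D_0$. Its output $Z$ is feasible, and

$$a(Z)\le D_0+kC_{\rm LP}.$$

In particular, the start $p=a$ gives $a(Z)\le kC_{\rm LP}\le kC_{opt}$.

*Proof:* The set $Z$ contains a $t$-flow for every terminal, so it is feasible. Consider the step for terminal $t$. The subgraph $\mathbf z^{\rm LP}$ contains a $t$-flow, whose price is at most $C_{\rm LP}$ because prices never exceed costs. Hence $p(X)\le C_{\rm LP}$. The step raises $D$ by exactly $p(X)$. After $k$ steps we therefore have $D\le D_0+kC_{\rm LP}$ and $p(Z)=0$, and (2) gives the claim. □

The factor $k$ cannot be lowered, as the following example from [3] shows. Take $h=1$, unit capacities, and relay nodes $m_0,\dots,m_k$. The arc $(s,m_0)$ costs $1+\epsilon$, where $\epsilon>0$. For $1\le i\le k$, the arc $(s,m_i)$ costs $1$, and the arcs $(m_i,t_i)$ and $(m_0,t_i)$ cost nothing. Each terminal $t_i$ prefers the path through $m_i$, so the price of $(s,m_0)$ never falls. The output costs $k$, whereas $C_{opt}\le1+\epsilon$.

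Since the order is arbitrary, Theorem 1 covers both selection rules of [3], cheapest terminal first and random order. It also covers their multi-round version, which returns a solution no more expensive than that of its first round.

### B. LP Rounding

Spread $z_e^{\rm LP}$ over the units of $e$ by filling them in order, and let $y_u\in[0,1]$ be the amount placed on unit $u$. LP rounding sets

$$p_u=(1-y_u)a_u\tag{3}$$

and runs the greedy algorithm, or another approximation algorithm for (1), with these prices in place of the costs.

Under (3), arc $e$ has $\lfloor z_e^{\rm LP}\rfloor$ free units and $c_e-\lceil z_e^{\rm LP}\rceil$ units at full price. If $z_e^{\rm LP}$ is fractional, the one remaining unit has price $a_e(\lceil z_e^{\rm LP}\rceil-z_e^{\rm LP})$. This is the graph constructed in [3]. (When $z_e^{\rm LP}$ is an integer, the rule printed there must be read without its middle arc, which would raise the capacity to $c_e+1$.)

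**Theorem 2:** On a feasible instance of (1), LP rounding with greedy completion returns a feasible subgraph of cost at most $(k+1)C_{\rm LP}$. With any ρ-approximation algorithm as the completion, the cost is at most $(\rho+1)C_{opt}$.

*Proof:* The prices (3) have discount $D_0=\sum_uy_ua_u=C_{\rm LP}$, so the first claim is Theorem 1. For the second, let $Z^*$ be optimal for (1). Changing prices does not affect feasibility, so the output $Z$ satisfies $p(Z)\le\rho\,p(Z^*)\le\rho\,C_{opt}$. By (2), $a(Z)\le C_{\rm LP}+\rho\,C_{opt}\le(\rho+1)C_{opt}$. □

Since $k+1\le2k$ and $\rho+1\le2\rho$, Theorem 2 implies the guarantees of [3] for LP rounding. The better constant is only a by-product. The factor $\rho+1$ can also be extracted from the inequalities of [3], and we do not claim that $k+1$ is tight.

## IV. Conclusion

We proved the approximation guarantees of Cui and Ho by following the total discount. Each of the $k$ greedy steps raises it by at most $C_{\rm LP}$, the LP preprocessing raises it by exactly $C_{\rm LP}$, and its final value bounds the cost of the output. The resulting factors $k$ and $k+1$ hold against the LP optimum, which is also the benchmark used in the experiments of [3].

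## References

[1] R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, "Network information flow," *IEEE Trans. Inform. Theory*, vol. 46, no. 4, pp. 1204–1216, 2000.

[2] D. S. Lun, N. Ratnakar, M. Médard, R. Koetter, D. R. Karger, T. Ho, E. Ahmed, and F. Zhao, "Minimum-cost multicast over coded packet networks," *IEEE Trans. Inform. Theory*, vol. 52, no. 6, pp. 2608–2623, 2006.

[3] T. Cui and T. Ho, "Minimum cost integral network coding," in *Proc. IEEE Int. Symp. Information Theory*, 2007. Theorem numbers and comments on the text refer to the manuscript version, which states the ratios as O(k) and O(ρ). The constants k and 2k appear in the published abstract.

[4] J. Westbrook and D. C. K. Yan, "The performance of greedy algorithms for the on-line Steiner tree and related problems," *Math. Systems Theory*, vol. 28, pp. 451–468, 1995.

[5] C. Liao, Q. Chen, B. Laekhanukit, and Y. Zhang, "Almost tight approximation hardness for single-source directed k-edge-connectivity," arXiv:2202.13088, 2022.

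[6] R. Bar-Yehuda, "One for the price of two: a unified approach for approximating covering problems," *Algorithmica*, vol. 27, no. 2, pp. 131–144, 2000.

[7] C. Koufogiannakis and N. E. Young, "Greedy Δ-approximation algorithm for covering with arbitrary constraints and submodular cost," *Algorithmica*, vol. 66, 2013; arXiv:0807.0644.

[8] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin, *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall, 1993.
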